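# ON STRICTLY MONOTONE MAPS IN ARBITRARY NORMED SPACES

Claude

*Autonomous unpublished manuscript*

Every real normed space is shown to carry a norm-to-norm continuous map into its dual which is strictly, and even locally uniformly, monotone, although some Banach spaces carry no continuous strictly convex function. On a Banach space, a strictly monotone map which is also 3-cyclically monotone exists if and only if there is an equivalent strictly convex norm.

## 1. Introduction

Let $X$ be a real normed space with dual $X'$, and let $F$ map a convex set $C\subseteq X$ into $X'$. For $x,y\in C$ put
$$m_F(x,y):=\langle F(x)-F(y),x-y\rangle .$$
We call $F$

(i) monotone if $m_F\geqslant 0$;

(ii) strictly monotone if $m_F(x,y)>0$ whenever $x\neq y$;

(iii) locally uniformly monotone if it is monotone and $m_F(x_n,x)\to0$ implies $\|x_n-x\|\to0$;

(iv) uniformly monotone if it is monotone and $m_F(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$;

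(v) angle bounded [5] if for some $\sigma\geqslant1$
$$\langle F(x)-F(z),z-y\rangle\leqslant\sigma\, m_F(x,y)\quad\text{for all }x,y,z\in C. \tag{1}$$

Angle bounded maps are monotone. For $\sigma=1$, condition (1) is 3-cyclic monotonicity, that is, monotonicity along cycles of length three. Monotonicity along cycles of all lengths characterises the selections of convex subdifferentials [17].

Luc [13, Theorem 2.1] proved that a lower semicontinuous function on a Banach space, with nowhere empty Clarke subdifferential, is strictly convex exactly when this subdifferential is strictly monotone. He also noted that a linear operator on a Hilbert space is strictly monotone, or strictly quasimonotone, exactly when its symmetric part is positive definite. In both cases a strictly convex function lies behind the map. For later developments of this correspondence see [2, 7].

A continuous strictly convex function on $X$ exists only if $X$ has an equivalent strictly convex norm. The spaces with such a norm are characterised in [14, 15]. They include neither $\ell_\infty/c_0$ [4] nor $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable [8]. The usual source of continuous locally uniformly monotone maps is more restricted still: one takes the duality map of a Fréchet differentiable, locally uniformly convex norm. Reflexive spaces have such an equivalent norm [1, 19], but $\ell_1$ and $\ell_\infty$ do not [9]. Luc's results thus lead to a question which we have not found treated in the literature. Does an everywhere defined strictly monotone map, which need not be linear or a subdifferential, restrict the space at all?

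We show that it does not. Every normed space carries a continuous, homogeneous, locally uniformly monotone map which satisfies the defining relations of the duality map up to any prescribed positive relative error (Theorem 3.3). We then show that the restrictions return as soon as triples of points are tested. On an open convex subset of a Banach space, an angle bounded map of type (ii), (iii) or (iv) yields an equivalent norm with the corresponding convexity (Theorem 4.3). For subdifferentials this is known; see [13] for the strict case and [3, 9] for the others.

Several tools are borrowed. Differences of running suprema are a standard source of partitions of unity [10], and triangular sums underlie Gossez's monotone operator on $\ell_1$ [11]. The induction in Section 3 is modelled on those of Troyanski [19] and Toruńczyk [18], but uses no projections. Section 4 uses Ramsey's theorem in the manner of Brunel and Sucheston [6], and a supremum construction from Deville's lemma [9, Chapter VII].

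## 2. Approximate subdifferentials

In this section and the next, $X$ is an arbitrary real normed space, and continuity refers to the norm topologies. For a continuous convex function $f$ on $X$ and $r\geqslant0$, let
$$\partial_r f(x)=\{x^*\in X' : f(y)\geqslant f(x)+\langle x^*,y-x\rangle-r\ \text{ for all } y\in X\}.$$
This set is nonempty, closed and convex, and it is bounded locally uniformly in $(x,r)$. It lies in the unit ball if $f$ is 1-Lipschitz.

We need two elementary facts about sums. Let $\theta$ be an ordinal. Call a real family $(w_t)_{t\leqslant\theta}$ *regular* if it is continuous at limit ordinals and $\sum_{t<\theta}|w_{t+1}-w_t|<\infty$. A monotone family which is continuous at limit ordinals is regular, and so are differences and squares of regular families. Transfinite induction gives $w_\theta-w_0=\sum_{t<\theta}(w_{t+1}-w_t)$ for every regular family. Applying this to $(w_t^2)$, we obtain
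$$\sum_{t<\theta}(w_{t+1}-w_t)w_{t+1}=\tfrac12(w_\theta^2-w_0^2)+\tfrac12\sum_{t<\theta}(w_{t+1}-w_t)^2, \tag{2}$$
$$\sum_{t<\theta}(w_t-w_{t+1})w_t=\tfrac12(w_0^2-w_\theta^2)+\tfrac12\sum_{t<\theta}(w_{t+1}-w_t)^2. \tag{3}$$

The second fact will be referred to as (S). Let $\lambda_t\geqslant0$ be continuous functions whose sum is finite and continuous. Let $\Phi_t$ be continuous maps into $X'$ such that, near each point, $\|\Phi_t\|\leqslant M\lambda_t$ with $M$ independent of $t$. Then $\sum_t\Phi_t$ is continuous. Indeed, removing finitely many terms makes $\sum\lambda_t$ as small as we please at a given point, and the remaining sum, being continuous, is also small nearby.

**THEOREM 2.1.** *Let $f$ be a continuous convex function on $X$. There is a continuous map $D_f:X\times[0,\infty)\to X'$ such that $D_f(x,r)\in r\,\partial_rf(x)$ and*
$$\langle D_f(x,r)-D_f(y,s),x-y\rangle\geqslant(r-s)\big(f(x)-f(y)\big)-\tfrac12(r-s)^2 \tag{4}$$
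*for all $x,y\in X$ and $r,s\geqslant0$. If $f$ is sublinear, $D_f$ can be chosen positively homogeneous in $(x,r)$.*

PROOF: Write $f=\sup_{t<\theta}\ell_t$, where the $\ell_t$ are continuous affine functions with linear parts $\ell_t^*$. Take them linear if $f$ is sublinear. Given $(x,r)$, put $c=f(x)-r$ and
$$G_t=\sup\big(\{0\}\cup\{\ell_\tau(x)-c:\tau<t\}\big),\qquad \lambda_t=G_{t+1}-G_t .$$
The family $(G_t)_{t\leqslant\theta}$ is nondecreasing and regular, with $G_0=0$ and $G_\theta=r$. Hence $\sum_t\lambda_t=r$. Moreover
$$\ell_t(x)\leqslant c+G_{t+1},\quad\text{with equality if }\lambda_t>0. \tag{5}$$
In particular $\lambda_t>0$ implies $\ell_t(x)>f(x)-r$, and so $\ell_t^*\in\partial_rf(x)$. Therefore
$$D_f(x,r):=\sum_{t<\theta}\lambda_t\ell_t^*$$
converges absolutely and belongs to $r\,\partial_rf(x)$. The assertion about homogeneity is clear.

For $t>0$ the convex function $\sup_{\tau<t}\ell_\tau$ is majorised by $f$, hence continuous. So each $\lambda_t$ is continuous in $(x,r)$. Since $\partial_rf(x)$ is locally bounded, (S) shows that $D_f$ is continuous.

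Let primes denote the quantities attached to $(y,s)$, and put $w_t=G_t-G_t'$. By (5),
$$(\lambda_t-\lambda_t')\big(\ell_t(x)-c-G_{t+1}\big)\geqslant0,\qquad(\lambda_t'-\lambda_t)\big(\ell_t(y)-c'-G_{t+1}'\big)\geqslant0 .$$
Adding these gives
$$(\lambda_t-\lambda_t')\langle\ell_t^*,x-y\rangle\geqslant(w_{t+1}-w_t)(c-c'+w_{t+1}).$$
Sum over $t$ and use (2), with $w_0=0$ and $w_\theta=r-s$. The left side of (4) is then at least $(r-s)(c-c')+\frac12(r-s)^2$, which equals the right side. □

Taking $r=s=\varepsilon>0$, we see that $\varepsilon^{-1}D_f(\cdot,\varepsilon)$ is a continuous *monotone* selection of $\partial_\varepsilon f$. Because the error in (4) is only quadratic, we can also combine many convex functions with variable weights.

**PROPOSITION 2.2.** *Let $(g_t)_{t\leqslant\theta}$ be convex 1-Lipschitz functions on $X$ such that $(g_t(x))$ is nonincreasing and regular for each $x$. Put $\mu_t=g_t-g_{t+1}$. There is a continuous map $F:X\to X'$ with $\|F(x)\|\leqslant g_0(x)-g_\theta(x)$ and*
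$$m_F(x,y)\geqslant\tfrac12\big(g_0(x)-g_0(y)\big)^2-\tfrac12\big(g_\theta(x)-g_\theta(y)\big)^2+\tfrac14\sum_{t<\theta}\big(\mu_t(x)-\mu_t(y)\big)^2 \tag{6}$$
*for all $x,y\in X$. If the $g_t$ are sublinear, $F$ can be chosen positively homogeneous.*

PROOF: Define
$$F(x)=\sum_{t<\theta}2D_{g_t}\big(x,\tfrac12\mu_t(x)\big).$$
The term with index $t$ has norm at most $\mu_t(x)$, and $\sum_t\mu_t=g_0-g_\theta$. This gives the bound on $F$ and, by (S), its continuity. Homogeneity is inherited from the terms.

Put $w_t=g_t(x)-g_t(y)$, so that $\mu_t(x)-\mu_t(y)=w_t-w_{t+1}$. By (4),
$$m_F(x,y)\geqslant\sum_{t<\theta}\Big[(w_t-w_{t+1})w_t-\tfrac14(w_t-w_{t+1})^2\Big].$$
Now (6) follows from (3). □

## 3. Existence of strictly monotone maps

By (6), it remains to find countably many decreasing families whose increments determine norm convergence.

A *chain* is a family $(p_t)_{t\leqslant\theta}$ of sublinear functions on $X$, nonincreasing and regular at each point, with $p_0=\|\cdot\|$ and $p_\theta=0$. Its members are automatically 1-Lipschitz. Its *increments* are the functions $p_t-p_{t+1}$. A *system* is a sequence of chains. For a system $S$ we write $x_n\to_S x$ if $\|x_n\|\to\|x\|$ and $\mu(x_n)\to\mu(x)$ for every increment $\mu$ of every chain of $S$.

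The next lemma merges any number of systems into one.

**LEMMA 3.1.** *Let $(p_\alpha)_{\alpha\leqslant\theta}$ be a chain, and let $S_\alpha$ be a system for each $\alpha<\theta$. There is a system $S$ such that $x_n\to_Sx$ and $p_\alpha(x)>p_{\alpha+1}(x)$ together imply $x_n\to_{S_\alpha}x$.*

PROOF: Fix $j\geqslant1$ and a rational $\kappa\in(0,1)$. Let $(q^\alpha_\beta)_{\beta\leqslant\theta_\alpha}$ be the $j$th chain of $S_\alpha$. For $\alpha<\theta$ and $\beta\leqslant\theta_\alpha$ define the sublinear function
$$r_{\alpha,\beta}=\max\big\{(1-\kappa)p_\alpha+\kappa q^\alpha_\beta,\ \ (1-\kappa)p_{\alpha+1}+\kappa\|\cdot\|\big\}. \tag{7}$$
Order the indices lexicographically, and append the two functions $r_{\theta,0}=\kappa\|\cdot\|$ and $0$. We have
$$r_{\alpha,0}=(1-\kappa)p_\alpha+\kappa\|\cdot\|,\qquad r_{\alpha,0}\geqslant r_{\alpha,\beta}\geqslant r_{\alpha+1,0}. \tag{8}$$
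So the family is well ordered and nonincreasing, and it runs from $\|\cdot\|$ to $0$. At an index $(\alpha,\beta)$ with $\beta$ a limit it is continuous because $(q^\alpha_\beta)$ is. At an index $(\alpha,0)$ with $\alpha$ a limit it is continuous by (8). There are no other limit indices, so the family is a chain $R_{j,\kappa}$.

Let $S$ consist of $(p_\alpha)$ and all the $R_{j,\kappa}$. Suppose that $x_n\to_Sx$ and $p_\alpha(x)>p_{\alpha+1}(x)$. Choose $\kappa$ so small that
$$(1-\kappa)(p_\alpha-p_{\alpha+1})>\kappa\|\cdot\|$$
holds at $x$. It then holds at $x_n$ for all large $n$. At such points the maximum in (7) equals its first entry, and hence
$$r_{\alpha,\beta}-r_{\alpha,\beta+1}=\kappa\,(q^\alpha_\beta-q^\alpha_{\beta+1})\qquad(\beta<\theta_\alpha).$$
This is true for every $j$, so $x_n\to_{S_\alpha}x$. □

**LEMMA 3.2.** *There is a system $S$ such that $x_n\to_Sx$ implies $\|x_n-x\|\to0$.*

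PROOF: We show, by induction on the cardinality of a set $A\subseteq X$, that there is a system $S$ for which
$$x_n\to_Sx\quad\text{implies}\quad\limsup_n\|x_n-x\|\leqslant4\operatorname{dist}(x,\operatorname{span}A). \tag{9}$$
The lemma is the case $A=X$.

Let $A$ be countable. For $z$ in a countable dense subset of $\operatorname{span}A$, let $q_z$ be the distance to the ray $\{\lambda z:\lambda\geqslant0\}$. Let $S$ consist of the three-term chains $(\|\cdot\|,q_z,0)$. Suppose that $x_n\to_Sx$, and put $e=\|x-z\|$. Since $q_z(x_n)\to q_z(x)\leqslant e$, there are $\lambda_n\geqslant0$ with $\|x_n-\lambda_nz\|\leqslant e+o(1)$. Since $\|x_n\|\to\|x\|$,
$$\|\lambda_nz-z\|=\big|\,\|\lambda_nz\|-\|z\|\,\big|\leqslant2e+o(1).$$
Thus $\|x_n-x\|\leqslant4e+o(1)$, which gives (9).

Now let $A=\{z_\beta:\beta<\theta\}$, where $\theta$ is the cardinality of $A$ and is uncountable. Put
$$p_\alpha(x)=\operatorname{dist}\big(x,\operatorname{span}\{z_\beta:\beta<\alpha\}\big)\quad(\alpha\leqslant\theta),\qquad p_{\theta+1}=0 .$$
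This is a chain. For $\alpha<\theta$ the induction hypothesis supplies a system $S_\alpha$ satisfying (9) for the set $\{z_\beta:\beta\leqslant\alpha\}$. Take any system for $S_\theta$, and let $S$ be given by Lemma 3.1.

Suppose that $x_n\to_Sx$ and $d>p_\theta(x)$. The first ordinal $\gamma$ with $p_\gamma(x)<d$ is at most $\theta$ and is not a limit. If $\gamma=0$, then $\limsup\|x_n-x\|\leqslant2\|x\|<2d$. If $\gamma=\alpha+1$, then $p_\alpha(x)\geqslant d>p_{\alpha+1}(x)$. Hence $x_n\to_{S_\alpha}x$, and
$$\limsup\|x_n-x\|\leqslant4p_{\alpha+1}(x)<4d .$$
Letting $d$ decrease to $p_\theta(x)$ proves (9). □

**THEOREM 3.3.** *Let $X$ be a real normed space and $0<\varepsilon<1$. There is a norm-to-norm continuous, locally uniformly monotone map $F:X\to X'$ such that*
$$F(\lambda x)=\lambda F(x),\qquad\|F(x)\|\leqslant\|x\|,\qquad\langle F(x),x\rangle\geqslant(1-\varepsilon)\|x\|^2 \tag{10}$$
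*for all $x\in X$ and $\lambda\in\mathbb R$. In particular, $F$ is strictly monotone and is a homeomorphism of $X$ onto $F(X)$.*

PROOF: Let $S$ be the system of Lemma 3.2, and let $F_j$ be the positively homogeneous map which Proposition 2.2 attaches to its $j$th chain. A chain ends with $0$, so the negative term in (6) is absent. Thus $F_j$ is monotone and $\|F_j(x)\|\leqslant\|x\|$. In particular $\langle F_j(x),x\rangle=m_{F_j}(x,0)\geqslant0$.

Put $\eta=\varepsilon/2$ and $J(x)=\eta^{-1}D_{\|\cdot\|}(x,\eta\|x\|)$. By Theorem 2.1, $J$ is continuous and positively homogeneous, and
$$\|J(x)\|\leqslant\|x\|,\qquad\langle J(x),x\rangle\geqslant(1-\eta)\|x\|^2,\qquad m_J(x,y)\geqslant\big(1-\tfrac\eta2\big)(\|x\|-\|y\|)^2 .$$
Define
$$G=(1-\eta)J+\eta\sum_{j\geqslant1}2^{-j}F_j,\qquad F(x)=\tfrac12\big(G(x)-G(-x)\big).$$
The series converges uniformly on bounded sets. So $F$ is continuous, and (10) holds because $(1-\eta)^2\geqslant1-\varepsilon$.

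The map $x\mapsto-G(-x)$ is monotone, and therefore $m_F\geqslant\eta\,2^{-j-1}m_{F_j}\geqslant0$ for every $j$. If $m_F(x_n,x)\to0$, then (6) gives $x_n\to_Sx$, and so $x_n\to x$. Thus $F$ is locally uniformly monotone. Constant sequences show that it is strictly monotone, hence injective.

Finally, suppose that $F(x_n)\to F(x)$. By (10) the sequence $(x_n)$ is bounded. Hence $m_F(x_n,x)\to0$ and $x_n\to x$. □

**COROLLARY 3.4.** *Every real normed space $X$ carries a continuous locally uniformly monotone map $H:X\to X'$ with $\|H(x)\|\leqslant1$ for all $x$. Consequently:*

(a) *every monotone map on a convex subset of $X$ is a uniform limit of locally uniformly monotone maps having the same points of continuity;*

(b) *for every continuous convex $f$ on $X$ and every $\varepsilon>0$ there is a continuous locally uniformly monotone map $F$ with $\operatorname{dist}(F(x),\partial_\varepsilon f(x))\leqslant\varepsilon$ for all $x\in X$.*

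PROOF: Let $(p_t)$ be the $j$th chain of the system $S$ of Lemma 3.2, and let $k\geqslant1$ be an integer. Apply Proposition 2.2 to $g_t=\max\{p_t,\|\cdot\|-k\}$. We obtain a continuous map $H_{j,k}$ bounded by $k$. The first two terms in (6) now have nonnegative sum, so $H_{j,k}$ is monotone. If $k\geqslant\|x\|+1$, this sum is at least $\frac12\min\{(\|x\|-\|y\|)^2,1\}$.

Put $H=\sum_{j,k\geqslant1}2^{-j-k}k^{-1}H_{j,k}$. Suppose that $m_H(x_n,x)\to0$, and fix $k\geqslant\|x\|+1$. Then $\|x_n\|\to\|x\|$. On the ball of radius $k$ we have $g_t=p_t$, so (6) gives $x_n\to_Sx$. Hence $x_n\to x$.

For (a), add $\varepsilon H$ to the given map. For (b), take $F=\varepsilon^{-1}D_f(\cdot,\varepsilon)+\varepsilon H$. □

One cannot take $\varepsilon=0$ in Theorem 3.3. The map would then be a strictly monotone selection of the duality map, and the given norm would be strictly convex. Nor can the monotonicity or the continuity be made uniform in general. To see this, let $x=a\sum_{i\leqslant n}\pm e_i$ with independent random signs, where the $e_i$ are the unit vectors of $c_0$ or $\ell_1$. Let $x^i$ be $x$ with its $i$th sign reversed. Then
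$$\mathbb E\,m_F(x,0)=\tfrac14\sum_{i\leqslant n}\mathbb E\,m_F(x,x^i).$$
In $c_0$, fix a small $a>0$. A monotone map is bounded near $0$ [16], so the left side stays bounded as $n\to\infty$. Hence $F$ is not uniformly monotone on any ball about $0$. In $\ell_1$, take $a=r/n$. If $F$ is uniformly continuous on the closed ball of radius $r$, the right side tends to $0$ while $\|x\|=r$. Hence such an $F$ is not locally uniformly monotone.

## 4. Angle bounded maps

The sum in (3) is a triangular form, whose skew part is invisible when only pairs of points are tested. We now show that under the three-point condition (1) a convex function can always be recovered.

For a map $F:C\to X'$, a function $f$ on $C$ and points of $C$, write
$$K(u,v)=\langle F(u),v-u\rangle,\qquad e_f(x,y)=f(x)+f(y)-2f\Big(\frac{x+y}2\Big).$$
The function $K$ is affine in its second variable, and $m_F(u,v)=-K(u,v)-K(v,u)$. Condition (1) becomes
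$$K(x,z)+K(z,y)+(\sigma-1)K(x,y)+\sigma K(y,x)\leqslant0 . \tag{11}$$
An *$\eta$-ladder of length $N$* is a sequence $u_1,\dots,u_N$ in $C$ with $K(u_i,u_j)>\eta$ whenever $i<j$.

**LEMMA 4.1.** *Let $F$ be angle bounded on a convex set $C$, with $|K|\leqslant1$ on $C\times C$. For each $\eta\in(0,1)$ the lengths of the $\eta$-ladders are bounded.*

PROOF: Suppose that there are $\eta$-ladders of every length. Take one, $u_1,\dots,u_N$, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^N$. Write $S_i(w)=w_1+\dots+w_i$ for $w\in\mathbb R^N$.

*Step 1: passage to the simplex.* To $\alpha\in\Delta$ attach $u=\sum_j\alpha_ju_j$ and the vector $g=(K(u,u_i))_{i\leqslant N}\in[-1,1]^N$. By monotonicity, $g_i\leqslant-K(u_i,u)\leqslant S_i(\alpha)-\eta(1-S_i(\alpha))$. Thus
$$\langle g,\alpha\rangle=0,\qquad g_i\leqslant2S_i(\alpha)-\eta . \tag{12}$$
By (11), any three such pairs $(\alpha,g)$, $(\alpha',g')$, $(\alpha'',g'')$ satisfy
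$$\langle g,\alpha'\rangle+\langle g',\alpha''\rangle+(\sigma-1)\langle g,\alpha''\rangle+\sigma\langle g'',\alpha\rangle\leqslant0 . \tag{13}$$
Close the graph of $\alpha\mapsto g$, and then replace each value by its convex hull. This gives a set valued map $\Gamma$ with closed graph and nonempty convex values in $[-1,1]^N$. Its pairs still satisfy (12) and (13).

*Step 2: regularisation.* Let
$$W=\{w\in\mathbb R^N:S_N(w)=0,\ |S_i(w)|\leqslant\eta/4\text{ for all }i\}.$$
Fix $\mu\in\Delta$. Kakutani's fixed point theorem gives $\alpha\in\Delta\cap(\mu+W)$ and $g\in\Gamma(\alpha)$ such that $\alpha$ minimises $\langle g,\cdot\rangle$ on $\Delta\cap(\mu+W)$. The normal cone to an intersection of two polyhedra is the sum of their normal cones. So there is $h\in\mathbb R^N$ such that $\alpha$ minimises $\langle g-h,\cdot\rangle$ on $\Delta$ and minimises $\langle h,\cdot\rangle$ on $\mu+W$.

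Adding a constant vector to $h$, we may assume that $\langle h,\mu\rangle=0$. Since $W=-W$, we then have
$$\langle h,\beta+w\rangle\leqslant\langle h,\beta-\alpha\rangle\leqslant\langle g,\beta\rangle\qquad(\beta\in\Delta,\ w\in W). \tag{14}$$
First take $\beta=\mu$ and maximise over $w$. Then take $w=0$ and let $\beta$ be a vertex of $\Delta$. Using (12), we get
$$\sum_{i<N}|h_{i+1}-h_i|\leqslant4/\eta,\qquad h_i\leqslant2S_i(\mu)-\eta/2 . \tag{15}$$

Choose such $\alpha,g,h$ for every $\mu$. If $\alpha'$ is the point chosen for $\mu'$, then (14) with $\beta=\alpha'$ and $w=\mu'-\alpha'$ gives $\langle h,\mu'\rangle\leqslant\langle g,\alpha'\rangle$. The coefficients in (13) are nonnegative. Hence the pairs $(\mu,h)$ also satisfy (13).

*Step 3: stabilisation.* Fix integers $n>k\geqslant2$. For $A=\{a_1<\dots<a_n\}\subseteq\{1,\dots,N\}$, let $\mu$ be the uniform distribution on $A$ and let $h$ be the vector chosen for it. Put $a_0=1$, $a_{n+1}=N$ and
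$$b_i=h_{a_i}\quad(1\leqslant i\leqslant n),\qquad v_i=\sum_{a_i\leqslant l<a_{i+1}}|h_{l+1}-h_l|\quad(0\leqslant i\leqslant n).$$
With $d_i=b_{i+1}-b_i$, we have by (15)
$$\sum_ib_i=0,\qquad b_i\leqslant\frac{2i}n-\frac\eta2,\qquad\sum_i|d_i|\leqslant\sum_iv_i\leqslant\frac4\eta . \tag{16}$$
In particular the $2n+1$ numbers $b_i,v_i$ are bounded by $4/\eta$ in absolute value. Let $\tau>0$. If $N$ is large enough, Ramsey's theorem gives a set of $3n$ indices on whose $n$-element subsets each of these numbers varies by at most $\tau$.

Let $0\leqslant j\leqslant n-k$. Inside this set choose $n$-element sets $A,A',A''$ which share their first $j$ and their last $n-j-k$ elements, and whose middle blocks of $k$ elements follow one another in this order. Let $(\mu,h)$, $(\mu',h')$, $(\mu'',h'')$ be the corresponding pairs.

The middle block of $A'$ lies between $a_{j+k}$ and $a_{j+k+1}$. Hence
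$$n\langle h,\mu'\rangle=n\langle h,\mu'-\mu\rangle\geqslant k(b_{j+k}-v_{j+k})-\sum_{l=1}^kb_{j+l}=\sum_{l=1}^{k-1}l\,d_{j+l}-kv_{j+k}.$$
Up to an error of $3k\tau$, the same lower bound holds for $n\langle h,\mu''\rangle$ and $n\langle h',\mu''\rangle$. Similarly, and with the same error,
$$n\langle h'',\mu\rangle\geqslant k(b_{j+1}-v_j)-\sum_{l=1}^kb_{j+l}=-\sum_{l=1}^{k-1}(k-l)\,d_{j+l}-kv_j .$$
Insert these bounds in (13), let $\tau\to0$ and pass to a convergent subsequence. We obtain numbers $b_i,v_i$ which satisfy (16) and
$$\sum_{l=1}^{k-1}c_l\,d_{j+l}\leqslant k\big((\sigma+1)v_{j+k}+\sigma v_j\big)\qquad(0\leqslant j\leqslant n-k), \tag{17}$$
where $c_l=(\sigma+1)l-\sigma(k-l)$. Note that $\sum_lc_l=k(k-1)/2$.

*Step 4: summation.* Let $n_0=\lfloor\eta n/8\rfloor$ and
$$\psi_j=\frac{\min\{j,n_0\}}n-\frac{n_0j}{n^2}\qquad(0\leqslant j\leqslant n).$$
Then $0\leqslant\psi_j\leqslant1$, $\psi_0=\psi_n=0$ and $|\psi_j-\psi_{j-1}|\leqslant1/n$. Summation by parts and (16) give
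$$\sum_{i=1}^{n-1}\psi_id_i=-\frac1n\sum_{i\leqslant n_0}b_i\geqslant\frac{n_0\eta}{4n}.$$
For $1\leqslant l<k$, the sum $\sum_{j=0}^{n-k}\psi_jd_{j+l}$ differs from the left side by at most $(k/n)\sum_i|d_i|\leqslant4k/(n\eta)$. Multiply (17) by $\psi_j$, sum over $j$, and let $n\to\infty$ with $k$ fixed. The result is
$$\frac{k(k-1)}2\cdot\frac{\eta^2}{32}\leqslant\frac{4k(2\sigma+1)}\eta .$$
This is false for large $k$. □

**THEOREM 4.2.** *Let $F$ be a bounded, angle bounded map on a bounded convex subset $C$ of a normed space. There is a Lipschitz convex function $f$ on $C$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for $x,y\in C$,*
$$e_f(x,y)<\delta\quad\text{implies}\quad\langle F(u),v-u\rangle\leqslant\varepsilon\ \text{ for all }u,v\in[x,y].$$

PROOF: We may assume that $|K|\leqslant1$. Put $M=\sup_C\|F\|$ and fix $\eta\in(0,1)$. Call a segment *steep* if it contains points $u,v$ with $K(u,v)>3\eta$. We claim that there are numbers $\delta_j\in(0,\frac12]$ with the following property. If a convex set $U\subseteq C$ contains no $\eta$-ladder of length $j$, then some convex $2M$-Lipschitz function $f_U:C\to[0,1]$ satisfies $e_{f_U}(x,y)\geqslant\delta_j$ for every steep segment $[x,y]\subseteq U$.

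For empty $U$ take $f_U=0$. This settles the case $j=1$, with $\delta_1=\frac12$. Assume the claim for $j$, and let $U\neq\emptyset$ contain no $\eta$-ladder of length $j+1$. For $u\in U$, the convex set $U(u)=\{v\in U:K(u,v)>\eta\}$ contains none of length $j$. Define
$$g_u=\big(K(u,\cdot)_+\big)^2+\eta^2f_{U(u)},\qquad g=\sup_{u\in U}g_u,\qquad f_U=g/2 .$$
Then $f_U$ is convex and $2M$-Lipschitz, with values in $[0,1]$. Put $\delta=\eta^2\delta_j/3$ and $\delta_{j+1}=\delta/2$.

Suppose that $[x,y]\subseteq U$ is steep and $e_g(x,y)<\delta$. Choose $u\in U$ with $g_u>g-\delta$ at the midpoint. Since $g_u$ is convex and $g_u\leqslant g$,
$$e_{g_u}(x,y)<3\delta,\qquad g_u(x)>g(x)-3\delta,\qquad g_u(y)>g(y)-3\delta . \tag{18}$$
As $K$ is affine in its second variable, we may assume that $K(v,x)>3\eta$ for some $v\in[x,y]$. Then $g(x)>9\eta^2$, and (18) gives $a:=K(u,x)\geqslant2\eta$.

Put $b=K(u,y)$. If $b>\eta$, then $[x,y]\subseteq U(u)$, and $e_{g_u}(x,y)\geqslant\eta^2\delta_j=3\delta$. If $b\leqslant\eta$, then
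$$e_{g_u}(x,y)\geqslant a^2+b_+^2-\tfrac12(a+b_+)^2=\tfrac12(a-b_+)^2\geqslant\tfrac12\eta^2\geqslant3\delta .$$
Both cases contradict (18), and the claim follows.

By Lemma 4.1 the claim applies to $U=C$. Let $f_k$ be the resulting function for $\eta=1/k$. Then $f=\sum_{k\geqslant2}2^{-k}f_k$ has the required property. □

For the next theorem we use two published results. First, a monotone map on an open subset of a Banach space is locally bounded [16]. Second, if the norm of a Banach space is strictly convex, and the weak and norm topologies agree on its unit sphere, then the space has an equivalent locally uniformly convex norm ([12, 20]; see also [9, Chapter IV]).

**THEOREM 4.3.** *A Banach space has an equivalent strictly convex (respectively, locally uniformly convex, uniformly convex) norm if and only if some nonempty open convex subset carries an angle bounded map which is strictly (respectively, locally uniformly, uniformly) monotone. The same holds with "3-cyclically monotone" in place of "angle bounded".*

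PROOF: Let $N$ be such a norm, and let $F$ be a selection of the subdifferential of $N^2/2$. Then $F$ is 3-cyclically monotone and $m_F\geqslant e_{N^2}$. So it has the required monotonicity on the open unit ball, and in the first two cases on the whole space.

For the converse, translate and rescale so that $F$ is defined and bounded on the closed unit ball $C$. Take $f$ from Theorem 4.2 and put
$$\varphi(x)=f(x)+f(-x)-2f(0)+\|x\|,\qquad B=\{x\in C:\varphi(x)\leqslant1\}.$$
The function $\varphi$ is even, convex and $L$-Lipschitz for some $L\geqslant1$. Also $\varphi(0)=0$ and $\varphi\geqslant\|\cdot\|$. So $B$ is the unit ball of an equivalent norm $N$, and $\varphi=1$ on the unit sphere of $N$.

For $z\in B\setminus\{0\}$, comparison with $z/N(z)$ gives $\varphi(z)\geqslant1-L(1-N(z))$. This also holds at $z=0$. Hence, for $x,y\in B$ with midpoint $z$,
$$e_f(x,y)\leqslant e_\varphi(x,y)\leqslant2L\,(1-N(z)). \tag{19}$$
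Put $u=(x+z)/2$. We have $K(z,x)=-K(z,y)=2K(z,u)$ and $K(u,z)=-K(u,x)$. Therefore (19) and Theorem 4.2 show that
$$K(z,x)\to0\quad\text{and}\quad m_F(u,z)\to0\qquad\text{as }N(z)\to1, \tag{20}$$
uniformly in $x,y\in B$.

Now $z-u=(y-x)/4$. So, by (20), $N$ is strictly convex if $F$ is strictly monotone, and uniformly convex if $F$ is uniformly monotone.

Finally, let $F$ be locally uniformly monotone. Then $N$ is strictly convex. Let a net $(y_i)$ in the unit sphere of $N$ converge weakly to a point $x$ of that sphere, and put $z_i=(x+y_i)/2$. Weak convergence gives $N(z_i)\to1$ and $K(x,z_i)\to0$. By (20), also $K(z_i,x)\to0$. Thus $m_F(x,z_i)\to0$, and $y_i\to x$ in norm. The second result quoted above completes the proof. □

Recall that a function $f$ is strictly quasiconvex if $f(z)<\max\{f(x),f(y)\}$ whenever $x\neq y$ and $z\in(x,y)$.

**COROLLARY 4.4.** *Let $X$ be a Banach space with no equivalent strictly convex norm, for instance $\ell_\infty/c_0$. Then $X$ carries a continuous strictly monotone map. No such map is angle bounded on any open ball, and no real valued lower semicontinuous function on $X$ is strictly quasiconvex.*

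PROOF: The first two assertions follow from Theorems 3.3 and 4.3. Suppose that $g$ is real valued, lower semicontinuous and strictly quasiconvex. Let $d_q$ be the distance to the closed convex set $\{g\leqslant q\}$, where $q$ runs through the rationals for which this set is nonempty. For sufficiently small $c_q>0$, the function $f=\sum_qc_qd_q^2$ is convex and Lipschitz on the unit ball.

If $e_f(x,y)=0$, then each $d_q$ takes the same value at $x$, $y$ and $(x+y)/2$. So does $g$, and hence $x=y$. The construction leading to (19) now gives an equivalent strictly convex norm, a contradiction. □

We remark finally that Theorem 4.3 also covers set valued maps with nonempty values, since its hypotheses pass to any selection.
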